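# The Minimax Regret of Learning Energy Efficiency with Unknown Energy Harvesters under Nakagami Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy source charges $k$ nodes with one of at most $m$ power levels and observes only which of their codewords it decodes. Ghosh, Hanawal and Zlatanov showed that it can learn the most energy-efficient power with regret $O(\sqrt{nm\ln n\sum_j\omega_j^2})$ in $n$ slots, where $\omega_j$ are the node priorities. We determine how far this guarantee can be improved when the harvester curves are monotone but otherwise unknown. For independent Nakagami-$L$ energy links, Rayleigh uplinks and $k,L\le\sqrt n$, we prove a lower bound on the worst-case regret and match it within an absolute constant for every priority vector. With equal priorities the minimax regret is $\Theta(\sqrt{(n/k)\min\{m,L,\sqrt{L\ln n}\}})$, so the diversity order caps the effective number of power levels. Under Rayleigh fading the product $m\ln n$ can be replaced by $\min\{m,\ln n\}$, and for some priorities by nothing of smaller order.

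**Index Terms:** Multi-Armed Bandits, Minimax Lower Bound, Nonlinear Energy Harvesting, Energy Efficiency, Nakagami Fading

## I. Introduction

The Energy Efficiency (EE) of a wirelessly powered network depends on the power that its source radiates. A source without channel state information (CSI) must find the best power by trial, and every trial of a poor power lowers the EE. Ghosh, Hanawal and Zlatanov [1] treat this as a bandit problem with $m$ powers and $k$ nodes of priorities $\omega_j$. Their algorithm UCB-EH has the problem independent guarantee

$$\mathcal R_n=O\Big(\sqrt{n\,m\ln n\,\textstyle\sum_j\omega_j^2}\Big).\tag{1}$$

The proof of (1) does not use the formula of the harvester. This is valuable, since real rectifiers are nonlinear [2], [3]. No lower bound is given in [1]. We ask for the best guarantee that, like (1), holds whatever the harvester curves are.

Several lines of work bear on this question. The authors in [4] and [5] study other learning problems in energy harvesting, namely battery power allocation and fair channel selection. The algorithm in [6] removes the logarithm from bounds such as (1), but keeps the factor $m$. If the inverse power is read as a price, our problem becomes posted pricing. There the worst-case regret is of order $n^{2/3}$ up to logarithms [7], and it is $O(\sqrt n\log n)$ for regular demand, whose revenue curve has a single peak [8]. Fading makes the EE an analytic function of the power, and for very smooth demand the authors in [9] obtain $\sqrt n$ times a power of $\log n$. The authors in [10] show that some growing factor beyond $\sqrt n$ is unavoidable for the squared exponential and rational quadratic kernel classes, which consist of analytic functions. Their upper and lower bounds for these classes differ by $\sqrt{\log n}$.

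These works do not determine the rate for the EE problem. We do so for Nakagami-$L$ energy links, where $L=1$ is the Rayleigh fading of [1]. For $k,L\le\sqrt n$ the minimax regret is $\Theta(\sqrt{nV})$, where $V$ is the value of a fractional knapsack problem:

$$V=\max\Big\{\sum_j\omega_j^2t_j:\ 0\le t_j\le M,\ \sum_j\omega_jt_j\le L\Big\},\qquad M=\min\{m,\ \ln n+\sqrt{L\ln n}\}.\tag{2}$$

In particular $V\le L\max_j\omega_j$, with equality once $M\ge L/\max_j\omega_j$. Thus for fixed $L$ neither a factor $m$ nor a logarithm is needed, but the largest priority takes the place of $\sum_j\omega_j^2$. The reason is that an EE curve can have many nearly optimal peaks only when decoding rarely succeeds, and then the feedback has small variance.

The lower bound adapts the equal-revenue construction of [7] and the averaging argument of [11]. Its new part is a family of harvester curves that produce exact ties and single-power bumps after averaging over the fading. The algorithm builds on phased elimination with experimental design [12], on gap-proportional approximation as introduced in [13], and on an exploration bonus of the type used in [14]. We avoid union bounds over the powers by means of Crofton's formula, see [15]. The upper bound covers the clipped-linear harvester of [1]. The lower bound uses other curves, and we do not claim it for a source that knows its harvesters to be clipped-linear.

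## II. System Model

We use the network of [1], with more general harvesters and energy links. The source has a set $\mathcal P$ of at most $m$ positive powers, the smallest being $p_1$. In slot $t$ it radiates $P(t)\in\mathcal P$, and node $j$ harvests

$$E_j(t)=\eta_j\big(P(t)|G_j(t)|^2\big).$$

The curve $\eta_j$ is continuous, nondecreasing and bounded, and $0\le\eta_j(u)\le u$. The gain $|G_j(t)|^2$ is distributed as $\sigma_{G_j}^2X$, where $X$ is gamma distributed with shape $L\ge1$ and mean one. The model of [1] has $L=1$ and $\eta_j(u)=\min\{b_{\max},(\lambda u-p_{\min})_+\}$.

The node spends this energy on one codeword of rate $r_0$. Its uplink gain $|H_j(t)|^2$ is exponential with mean $\sigma_{H_j}^2$, and the noise variance is $\sigma^2$. All gains are independent across links and slots. The source observes

$$O_j(t)=\mathbb I\big\{\log_2(1+E_j(t)|H_j(t)|^2/\sigma^2)>r_0\big\},\qquad j=1,\dots,k.$$

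As in the algorithm of [1], an outcome is indexed by the power that caused it and is seen before the next choice. A delay of one slot at most doubles our upper bound, since two copies of the algorithm can alternate.

With $\vartheta_j=(2^{r_0}-1)\sigma^2/\sigma_{H_j}^2$, the success probability at power $p$ is

$$q_j(p)=\mathbb E[h_j(pX)],\qquad h_j(u)=\exp\big(-\vartheta_j/\eta_j(\sigma_{G_j}^2u)\big),\tag{3}$$

where $h_j=0$ when nothing is harvested. Each $h_j$ is nondecreasing with values in $[0,1]$.

## III. Problem Formulation

We define the minimax regret, describe an algorithm, and then show that its regret has the optimal order.

### A. Problem Setting

The priorities satisfy $\omega_j\ge0$ and $\sum_j\omega_j=1$. The reward in slot $t$ is the EE $r_0\sum_j\omega_jO_j(t)/P(t)$. We measure power in units of $p_1$ and EE in units of $r_0/p_1$. Then $\min\mathcal P=1$, and the reward and its mean are

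$$Y(t)=\frac{\sum_j\omega_jO_j(t)}{P(t)},\qquad \mu(p)=\frac{\sum_j\omega_jq_j(p)}{p}.$$

Let $p^*$ maximize $\mu$ over $\mathcal P$, and put $\mu^*=\mu(p^*)$ and $\Delta(p)=\mu^*-\mu(p)$. The regret of a policy $\Pi$ and the minimax regret are

$$\mathcal R_n=\mathbb E\sum_{t=1}^n\Delta(P(t)),\qquad \mathcal R_n^*=\sup_{|\mathcal P|\le m}\ \inf_\Pi\ \sup_{(\eta_j,\sigma_{G_j},\sigma_{H_j})_j}\mathcal R_n.$$

A policy may be randomized and may depend on $n$, $L$, $\mathcal P$ and the priorities. We assume $n\ge3$ and $m\ge2$ throughout.

### B. Notation

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The constants in our $O(\cdot)$ and $\Theta(\cdot)$ statements are also absolute. Let $\Lambda=\ln n+\sqrt{L\ln n}$, so that $M=\min\{m,\Lambda\}$ and $2\le M\le2\sqrt L\ln n$. Define

$$v(\phi)=\max\Big\{\sum_j\omega_j^2x_j:\ x\in[0,1]^k,\ \sum_j\omega_jx_j\le\phi\Big\}.$$

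By (2),

$$V=Mv(L/M),\qquad t\,v(\phi)\le V\ \text{ whenever }0\le t\le\min\{M,L/\phi\}.\tag{4}$$

Write $\omega_{\max}=\max_j\omega_j$ and $\|\omega\|^2=\sum_j\omega_j^2\ge1/k$. Then

$$\max\big\{\min\{\phi,1\}\|\omega\|^2,\ \omega_{\max}\min\{\phi,\omega_{\max}\}\big\}\le v(\phi)\le\min\{\|\omega\|^2,\ \phi\,\omega_{\max}\}.\tag{5}$$

The lower bounds follow by taking $x$ constant, or supported on a node of largest priority.

### C. The Proposed Algorithm

The algorithm first finds the order of magnitude of $\mu^*$. Let $\mathcal P'$ contain the largest power of each nonempty set $\mathcal P\cap[2^i,2^{i+1})$. In round $l=1,2,\dots$ of the *scale search*, each $p\in\mathcal P'$ with $p\le2^l$ is transmitted $\lceil12\cdot2^l(\ln n)/p\rceil$ times. The search stops after the first round in which some power has average reward at least $2^{-l}$. It returns $\gamma=\min\{1,2^{3-l}\}$.

**Lemma 1.** *With probability at least $1-1/n$, the gaps incurred by the search within the horizon sum to at most $C\ln n$ and, if it stops within the horizon,*

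$$1/n\le\gamma\le1,\qquad \mu^*\le\gamma\le16\mu^*.\tag{6}$$

*Proof:* See Appendix A.

Let $z_i=(33/32)^i$. For each $i\ge0$ with $z_i\le16/\gamma$, define the *block* $B_i=\mathcal P\cap[z_i,z_{i+1})$. Under (6) some block contains $p^*$, because $p^*\le1/\mu^*$. With an absolute integer $A$ fixed in Lemma 2, set

$$d=\lceil\min\{M,L/\gamma\}\rceil,\quad d_i=A(i+1)d,\quad v_i=\frac{v(\gamma)}{z_i},\quad W=\sum_id_iv_i,\quad D=\sum_id_i.$$

For $s\in B_i$ write $\nu(s)=v_i$. This will bound the variance of the reward at $s$.

Phase $\ell$ works at accuracy $\epsilon_\ell=\gamma2^{-\ell}$. The last phase $\ell_*$ is the smallest $\ell\ge0$ with $\epsilon_\ell\le\sqrt{W/n}$. Put

$$\epsilon_*=\epsilon_{\ell_*},\qquad \alpha_\ell=2^{3(\ell_*-\ell)/4},\qquad T_\ell=\Big\lceil\frac{32}{\epsilon_\ell}\sum_{r=0}^{\ell}\Big(\frac{\alpha_rW}{\epsilon_r}+D\gamma\Big)\Big\rceil.$$

The next lemma is the only step of the upper bound that uses the gamma law of the fading.

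**Lemma 2.** *There is an absolute integer $A$ with the following property. If $k,L\le n$ and (6) holds, then for each block there is a real polynomial $f_i$ of degree less than $d_i$ such that*

$$|\mu(p)-f_i(p)|\le\rho_i\big(\Delta(p)+\epsilon_*\big)\quad\text{for all }p\in B_i,\qquad \rho_i=\frac1{400}\cdot\frac{v_i}{32W}.$$

*Proof:* See Appendix A.

In phase $\ell$ the algorithm has a set $\mathcal A_\ell$ of active powers and lists $S_0,\dots,S_\ell$ of probing powers. Repeated entries are treated as distinct. Let $\Phi_i(p)=(1,p,\dots,p^{d_i-1})^{\mathsf T}$, and let $\kappa_i$ be the dimension of the span of $\Phi_i(B_i)$. From each nonempty block, $S_0$ takes $2\kappa_i-1$ entries that maximize the determinant of $\sum_s\Phi_i(s)\Phi_i(s)^{\mathsf T}$ on this span.

For $p\in\mathcal A_\ell\cap B_i$, let the vector $\mathbf c(p)$ be indexed by the entries of $S_0,\dots,S_\ell$ that lie in $B_i$. It is the minimizer of

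$$\|\mathbf c\|_\ell^2=\sum_{r=0}^\ell16^{\ell-r}\sum_{s\in S_r\cap B_i}c_s^2\qquad\text{subject to}\qquad\sum_sc_s\Phi_i(s)=\Phi_i(p).\tag{7}$$

List $\mathcal A_\ell\cap B_i$ in increasing order. The *length* of a run of consecutive powers is the sum of $\|\mathbf c(p)-\mathbf c(p')\|_\ell$ over its neighboring pairs. Cut the list greedily from the left into maximal runs of length at most $1/4$. We call these runs *cells*.

> **Algorithm CE-EH (Cell Elimination for Energy Harvesting)**
>
> **Input:** $n$, $L$, $\mathcal P$ and $\omega_j$ for all $j$. Stop as soon as $n$ slots are used.
>
> Run the scale search. Set $\mathcal A_0=\bigcup_iB_i$ and form $S_0$. For $\ell=0,\dots,\ell_*$:
>
> 1. Compute the vectors $\mathbf c(p)$ and the cells.
> 2. For each $r\le\ell$ and $s\in S_r$, transmit $s$ in $\lceil\alpha_\ell\nu(s)/\epsilon_r^2\rceil$ new slots. Let $\bar Y_s$ be the average reward.
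> 3. Set $\hat\mu(p)=\sum_sc_s(p)\bar Y_s$. In each cell choose a maximizer $s$ of $\hat\mu$, called its *leader*. Add it to a permanent *pool* as a new arm, with bonus $b_s=\alpha_\ell\nu(s)/\epsilon_\ell$.
> 4. For $T_\ell$ slots, transmit the pool arm with the largest index $(\Sigma_s+b_s)/t_s$. Here $t_s$ and $\Sigma_s$ are its number of plays and total reward in the current step, and an unplayed arm has index $+\infty$. Let $\tau_\ell$ be the average reward over these slots.
> 5. Retain the cells whose leader satisfies $\hat\mu(s)\ge\tau_\ell-4\epsilon_\ell$. Let $\mathcal A_{\ell+1}$ be their union and $S_{\ell+1}$ the list of their leaders.

The pool is never empty, so step 4 is defined even if no active power remains.

**Lemma 3.** *In every phase, (7) is feasible and $\|\mathbf c(p)\|_\ell\le\sqrt2$ for every active $p$. Block $B_i$ contains at most $32d_i$ cells and at most $32d_i$ entries of each list $S_r$.*

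*Proof:* See Appendix A.

### D. Regret Analysis

We first bound the regret of CE-EH, and then give a lower bound for all policies.

**Theorem 1.** *Let $k,L\le n$. For every set of at most $m$ powers, every priority vector and every network of Section II, CE-EH satisfies*

$$\mathcal R_n\le C\big(\sqrt{nV}+M\ln^2n\big).$$

*Proof:* See Appendix B.

**Theorem 2.** *Let $L\le\sqrt n$, and let $k$ and the priorities be arbitrary. There is a set of at most $m$ powers, equally spaced in dB, such that every policy has*

$$\mathcal R_n\ge c\sqrt{nV}$$

*on some network of Section II. The hard networks share the same channel statistics and differ only in their harvester curves.*

*Proof:* See Appendix C.

**Corollary 1.** *If $k,L\le\sqrt n$, then $\mathcal R_n^*=\Theta(\sqrt{nV})$. Under the same condition:*

1. *For equal priorities, $\mathcal R_n^*=\Theta\big(\sqrt{(n/k)\min\{m,L,\sqrt{L\ln n}\}}\big)$.*
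2. *If $M\ge L/\omega_{\max}$, then $\mathcal R_n^*=\Theta(\sqrt{nL\,\omega_{\max}})$.*
3. *If $L=1$, then $\mathcal R_n^*=O\big(\sqrt{n\min\{m,\ln n\}\sum_j\omega_j^2}\big)$. This order is attained when $k=\lfloor\sqrt n\rfloor$, $\omega_1=k^{-1/2}$ and the other priorities are equal.*

*Proof:* See Appendix C.

CE-EH uses only the weighted sum rate, whereas Theorem 2 lets the policy see every $O_j(t)$. In the range of Corollary 1, knowing which nodes succeeded therefore improves the minimax regret by at most a constant factor.

## IV. Numerical Results

We evaluate the effective number of power levels $V/\sum_j\omega_j^2$ at the values $n=10^4$ and $m=31$ used in [1]. The corresponding factor in (1) is $m\ln n\approx286$.

| Priorities | $L=1$ | $L=4$ | $L=16$ | $L=64$ |
|---|---|---|---|---|
| Equal, $k\le100$ | 1 | 4 | 16 | 31 |
| $k=100$, $\omega_1=0.1$, others equal | 5.5 | 9.6 | 18.7 | 31 |

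The first row shows that a more stable energy link makes learning harder in the worst case. The second row shows the effect of one favored node, which is largest under Rayleigh fading. These entries are values of (2) and do not come from simulation. Our absolute constants are large, and we do not claim that CE-EH outperforms UCB-EH at this horizon.

## V. Conclusion

For unknown monotone harvesters and $k,L\le\sqrt n$, we determined the minimax regret of power selection without CSI up to an absolute constant. A single knapsack value describes its dependence on the power levels, the priorities and the fading. The lower bound shows that any further improvement in order requires additional information, such as a model of the harvesters.

## Appendix A

**Proof of Lemma 1.** Call the transmissions of one power $p$ in round $l$ a test. A test of $t$ slots compares a sum of independent variables $pY\in[0,1]$ with the threshold $tp2^{-l}\ge12\ln n$. By the multiplicative Chernoff bounds, a power with $\mu(p)\le2^{-l-1}$ passes with probability at most $n^{-2}$. Likewise, a power with $\mu(p)\ge2^{1-l}$ fails with probability at most $n^{-2}$. At most $n$ tests finish within the horizon, so with probability at least $1-1/n$ neither error occurs. Assume this event.

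Since $p\mu(p)$ is nondecreasing, some $p'\in\mathcal P'$ has $\mu(p')\ge\mu^*/2$. If round $l\ge2$ starts, then $\mu(p')<2^{2-l}$. Otherwise $p'\le1/\mu(p')\le2^{l-2}$, and $p'$ would have passed in round $l-1$. Hence $\mu^*<2^{3-l}$ whenever round $l$ starts, and this is trivial for $l=1$. Rounds $1,\dots,l$ use at most $C2^l\ln n$ slots, each with gap at most $\mu^*$. This gives the first claim.

If the search stops after round $l$, then $\mu^*>2^{-l-1}$, so $\mu^*\le\gamma\le16\mu^*$. That round tests a power below $2$ for more than $2^l$ slots. Hence $2^l\le n$ and $\gamma\ge1/n$. ∎

**Proof of Lemma 2.** Let $h=\sum_j\omega_jh_j\in[0,1]$. By (3),

$$\mu(p)=\frac1p\cdot\frac{(L/p)^L}{\Gamma(L)}\int_0^\infty h(u)u^{L-1}e^{-Lu/p}\,du.$$

So $\mu$ extends analytically to $\operatorname{Re}p>0$, where

$$|\mu(p)|\le|p|^{-1}\big(|p|/\operatorname{Re}p\big)^L.\tag{8}$$

Fix a block and write $z=z_i$. In this proof $C$ does not depend on $A$.

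*Step 1: the EE cannot be too flat.* Let $R=32/\mu^*$, so that $1\le z\le R/2$. On the disc $\mathbb D=\{|p-R|<R\}$ we have $|p|/\operatorname{Re}p\le2R/|p|$. By (8), the function

$$F(p)=\Big(\frac p{2R}\Big)^{L+1}\Big(\frac{\mu(p)}{\mu^*}-1\Big)$$

satisfies $|F|\le2$ on $\mathbb D$. Since $\mu(R)\le1/R$, we also have $|F(R)|\ge2^{-L-2}$. Thus $w=\ln(2/|F|)$ is nonnegative and superharmonic, and $w(R)\le3L$.

Let $p_0$ minimize $w$ over $\mathbb D'=\{|p-z|\le z/32\}$. The Green function of $\mathbb D$ with pole $z$ is

$$g(p)=\ln\frac{|z+p(1-z/R)|}{|p-z|}.$$

It vanishes on $\partial\mathbb D$ and is at most $\ln65<5$ on $\partial\mathbb D'$. The minimum principle gives $w\ge w(p_0)g/5$ on $\mathbb D\setminus\mathbb D'$. Since $g(R)=\ln\frac R{R-z}\ge1/R$, we obtain $w(p_0)\le15LR$. Therefore

$$|\mu(p_0)-\mu^*|\ge\mu^*e^{-480L/\mu^*}.\tag{9}$$

*Step 2: approximation relative to the gap.* On $|p-p_0|\le z/2$ we have $|p|\ge15/32$ and $|p|/\operatorname{Re}p\le2$. By (8) and (9),

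$$\varphi(\zeta)=2^{-L-2}\big(\mu(p_0+z\zeta/2)-\mu^*\big)$$

is analytic on the closed unit disc, with $|\varphi|\le1$ and $|\varphi(0)|\ge e^{-J}$ for $J=CL/\mu^*$. The block lies in $|\zeta|\le1/8$.

Let $\pi_0$ be the monic polynomial whose zeros are those of $\varphi$ in $|\zeta|<1/2$, with multiplicity. Jensen's formula gives $\deg\pi_0\le J/\ln2$. Hence $|\pi_0|\ge e^{-J}$ on the unit circle. So $\psi=\varphi/\pi_0$ satisfies $|\psi|\le e^J$ on the unit disc, and $|\psi(0)|\ge e^{-J}$.

The function $J-\ln|\psi|$ is nonnegative and harmonic on $|\zeta|<1/2$, and is at most $2J$ at the origin. By Harnack's inequality it is at most $4J$ on $|\zeta|\le1/8$. Thus $|\psi|\ge e^{-3J}$ there.

Let $\psi_t$ consist of the first $t\ge1$ terms of the Taylor series of $\psi$. On $|\zeta|\le1/8$, Cauchy's estimates give $|\psi-\psi_t|\le e^{J-t}$, and so

$$|\varphi-\pi_0\psi_t|\le e^{4J-t}|\varphi|.$$

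Return to the variable $p$ and take real parts. For each $\rho\in(0,1)$ we obtain a real polynomial $f$ with

$$\deg f\le C\big(L/\mu^*+\ln(1/\rho)\big),\qquad|\mu-f|\le\rho\Delta\ \text{ on }B_i.\tag{10}$$

*Step 3: uniform approximation.* Bernstein's theorem [16, Thm. 8.2] concerns a function that is analytic and bounded by $K$ inside the Bernstein ellipse of parameter $e^s$ around an interval. It gives a polynomial of degree at most $t$ with error at most $2Ke^{-st}/(e^s-1)$ on the interval.

For $[z,33z/32]$ and $s\le1$, the ellipse has $\operatorname{Re}p\ge z/2$ and $|\operatorname{Im}p|\le sz/2$. By (8) we may take $K=2e^{Ls^2/2}$. Given $y\ge\ln(4L)$, choose $s=\min\{1,\sqrt{y/L}\}$ and $t=\lceil3y/s\rceil$. The error is at most $4\sqrt L\,e^{-5y/2}$. Hence there is a real polynomial $f$ with

$$\deg f\le C(y+\sqrt{Ly}),\qquad|\mu-f|\le e^{-y}\ \text{ on }B_i.\tag{11}$$

*Step 4: choice of $A$.* Let $A\ge3$. By (5), (6) and the convergence of $\sum_i(i+1)/z_i$,

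$$n^{-2}\le v(\gamma)\le W\le CAd\,v(\gamma),\qquad\epsilon_*\ge\tfrac12n^{-3/2}.\tag{12}$$

Thus $1/\rho_i\le CAdz_i$. Also $d\le Cn$. At least one of the following cases holds.

- If $d\ge m$, we interpolate $\mu$ exactly on $B_i$.
- If $d\ge L/\gamma$, then $L/\mu^*\le16d$. We use (10) with $\rho=\rho_i$.
- If $d\ge\Lambda$, we use (11) with $y=C(i+1)\ln n\ln A$, where $C$ is large enough that $y\ge\ln(4L)$ and $e^{-y}\le\rho_i\epsilon_*$.

In each case the degree is at most $C(i+1)d\ln A$. This is less than $d_i$ for a sufficiently large absolute $A$. ∎

**Proof of Lemma 3.** Fix a nonempty block, and drop the index from $\Phi_i$ and $\kappa_i$.

*The norm in phase 0.* For a list $S$, let $\mathsf G_S=\sum_{s\in S}\Phi(s)\Phi(s)^{\mathsf T}$, acting on the span of $\Phi(B_i)$. Let $S$ be the chosen list, and let $S'$ be $S$ with $p$ appended. Each $\kappa$-element sublist of $S'$ omits exactly $\kappa$ entries. So the Cauchy–Binet formula and the maximality of $S$ give

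$$\kappa\det\mathsf G_{S'}=\sum_{s\in S'}\det\mathsf G_{S'\setminus s}\le2\kappa\det\mathsf G_S.$$

Since $\det\mathsf G_{S'}=(1+\Phi(p)^{\mathsf T}\mathsf G_S^{-1}\Phi(p))\det\mathsf G_S$, we get $\|\mathbf c(p)\|_0^2=\Phi(p)^{\mathsf T}\mathsf G_S^{-1}\Phi(p)\le1$.

*The norm in later phases.* Let $p$ lie in a cell retained in phase $\ell$, with leader $s$. Use the coefficients $\mathbf c(p)-\mathbf c(s)$ on the old entries and the coefficient $1$ on the new entry $s\in S_{\ell+1}$. This vector is feasible for (7) in phase $\ell+1$. Its squared norm is at most $16\cdot(1/4)^2+1=2$.

*The number of cells.* The minimizer in (7) is linear in $\Phi(p)$. So $\mathbf c$ extends to a vector polynomial of degree less than $d_i$. It is nonzero at active powers, since its coordinates sum to one. In the Euclidean geometry of $\|\cdot\|_\ell$, neighboring active powers satisfy

$$\|\mathbf c(p)-\mathbf c(p')\|\le\big|\|\mathbf c(p)\|-\|\mathbf c(p')\|\big|+\sqrt2\,\angle\big(\mathbf c(p),\mathbf c(p')\big).$$

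For almost every $y\in(0,\sqrt2)$, the polynomial $\|\mathbf c(p)\|^2-y^2$ changes sign fewer than $2d_i$ times. Integrating over $y$ bounds the sum of the first terms by $2\sqrt2d_i$.

For a standard Gaussian vector $\mathbf g$, the polynomial $\langle\mathbf g,\mathbf c(\cdot)\rangle$ has opposite signs at $p$ and $p'$ with probability $\angle(\mathbf c(p),\mathbf c(p'))/\pi$. It changes sign fewer than $d_i$ times, so the angles sum to at most $\pi d_i$.

The total length is therefore less than $7.3d_i$. Each cell except the last, together with the step to the next cell, has length greater than $1/4$. Hence there are at most $29.2d_i+1\le32d_i$ cells. The bound on the lists follows. ∎

## Appendix B

**Proof of Theorem 1.** All gaps are at most one. By Lemma 1, the search and its failure event contribute at most $C\ln n$. We therefore fix $\gamma$ satisfying (6). By (4) and (12), $W\le CV$.

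If $\ell_*=0$, the remaining regret is at most $n\gamma\le\sqrt{nW}$. Assume $\ell_*\ge1$, so that $\epsilon_*>\frac12\sqrt{W/n}$. Since $T_{\ell_*}\ge W/\epsilon_*^2\ge n$, it suffices to bound the regret of all phases run to completion.

By Lemma 3, the sum of $\nu(s)$ is at most $32W$ over any list $S_r$, and also over the leaders of any phase. Define

$$U_r=\frac1{32W}\sum_{s\in S_r}\nu(s)\big(\Delta(s)-64\epsilon_r\big)_+,\qquad\delta_\ell=\frac{\epsilon_\ell}{\alpha_\ell^2}=\epsilon_*2^{-(\ell_*-\ell)/2}.$$

Note that $U_0=0$. The main task is to show that $\mathbb EU_r\le C\delta_r$.

*Step 1: noise.* For $p\in\mathcal P$, the vector $(q_j(p)/p)_j$ is feasible for $v(\gamma)$, because $\mu(p)\le\gamma$. Hence for $p\ge z_i$,

$$\sum_j\omega_j^2q_j(p)/p^2\le v_i.\tag{13}$$

Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and independence across nodes, we get

$$\mathbb E\,e^{a(\mu(p)-Y)}\le e^{a^2v_i/2}\qquad(a\ge0).\tag{14}$$

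Next consider a fixed number $t\ge\max\{1,v_i/\gamma^2\}$ of slots with adaptively chosen powers, all at least $z_i$. Let $\xi$ be the average of $Y-\mu(P)$ over these slots. Then $t\xi$ is a sum of the martingale differences $\omega_j(O_j-q_j(P))/P$. They are bounded by $\omega_{\max}/z_i$, and their conditional variances sum to at most $tv_i$. By (5),

$$tv_i\ge\max\{v_i,v_i^2/\gamma^2\}\ge\omega_{\max}^2/z_i^2.$$

Rosenthal's inequality [17, Thm. 2.12] states that martingale differences $x_l$ satisfy $\mathbb E(\sum x_l)^4\le C\,\mathbb E(\sum\mathbb E[x_l^2\mid\text{past}])^2+C\sum\mathbb Ex_l^4$. It follows that

$$\mathbb E\xi^2\le v_i/t,\qquad\mathbb E\xi^4\le C(v_i/t)^2.\tag{15}$$

*Step 2: the error on a cell.* Condition on the history before phase $\ell$, which fixes the cells. The errors $\xi_s=\bar Y_s-\mu(s)$ are independent and centered. For $s\in S_r$ they satisfy (15) with $v_i/t\le4^{\ell-r}\epsilon_\ell^2/\alpha_\ell$. Expanding the fourth power gives, for any fixed $\mathbf c$,

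$$\Big\|\sum_sc_s\xi_s\Big\|_{L^4}\le C\|\mathbf c\|_\ell\,\epsilon_\ell/\sqrt{\alpha_\ell}.$$

For a cell $Q$ let $\zeta_Q=\max_{p\in Q}|\sum_sc_s(p)\xi_s|$. Bound this maximum by the absolute value at the first power plus the absolute increments along $Q$. The triangle inequality gives $\|\zeta_Q\|_{L^4}\le C(\sqrt2+\frac14)\epsilon_\ell/\sqrt{\alpha_\ell}$. Since $(x-\epsilon)_+\le x^4/\epsilon^3$, conditionally on this history

$$\mathbb E(\zeta_Q-\epsilon_\ell)_+\le C\delta_\ell,\qquad\mathbb E(\tau_\ell-\mu^*-\epsilon_\ell)_+\le C\delta_\ell.\tag{16}$$

The second bound uses (15) with $i=0$ and $T_\ell\ge\alpha_\ell v_0/\epsilon_\ell^2$.

The constraint in (7) reproduces $f_i$. So for active $p\in B_i$,

$$\hat\mu(p)-\mu(p)=\sum_sc_s(p)\xi_s+\sum_sc_s(p)(\mu-f_i)(s)-(\mu-f_i)(p).$$

For $s\in S_r$, Lemma 3 gives $|c_s(p)|\le\sqrt2\,4^{r-\ell}$. By Lemma 2, the middle sum has absolute value at most

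$$\frac{\sqrt2}{400}\sum_{r\le\ell}4^{r-\ell}(65\epsilon_r+U_r)\le\frac{\epsilon_\ell}2+\frac1{200}\sum_{r\le\ell}4^{r-\ell}U_r.$$

The last term is at most $(\Delta(p)+\epsilon_\ell)/400$ in absolute value. Hence for all $p\in Q$,

$$|\hat\mu(p)-\mu(p)|\le\tfrac12\Delta(p)+2\epsilon_\ell+\Xi_Q,\qquad\Xi_Q=(\zeta_Q-\epsilon_\ell)_++\frac1{200}\sum_{r\le\ell}4^{r-\ell}U_r.\tag{17}$$

*Step 3: the optimal cell.* If $p^*\in\mathcal A_\ell$, let $Q^*$ be its cell and $s_\ell^*$ the leader of that cell, and put

$$\Psi_\ell=\Xi_{Q^*}+(\tau_\ell-\mu^*-\epsilon_\ell)_+.$$

Otherwise put $\Psi_\ell=0$. In the first case (17) gives

$$\mu^*-2\epsilon_\ell-\Xi_{Q^*}\le\hat\mu(p^*)\le\hat\mu(s_\ell^*)\le\mu^*-\tfrac12\Delta(s_\ell^*)+2\epsilon_\ell+\Xi_{Q^*}.$$

Together with the retention rule, this shows that

$$\Delta(s_\ell^*)\le8\epsilon_\ell+4\Psi_\ell,\qquad\text{and}\qquad\epsilon_\ell<\Psi_\ell\ \text{ if }Q^*\text{ is eliminated}.\tag{18}$$

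For a large absolute $C_0\ge1$, define

$$y_\ell=C_0\delta_\ell+\frac1{200}\sum_{r\le\ell}4^{r-\ell}\,\mathbb EU_r.$$

Write $\nu(Q)=v_i$ for $Q\subseteq B_i$. Then (16) yields

$$\mathbb E\Psi_\ell\le y_\ell,\qquad\mathbb E\Big[\frac1{32W}\sum_Q\nu(Q)\Xi_Q\Big]\le y_\ell.\tag{19}$$

*Step 4: the index rule.* Condition on the history before step 4 of phase $\ell$. Fix a pool arm $s^\circ$ that was added in phase $r$. Let $\Sigma(t)$ be the sum of its first $t$ rewards, with an infinite sequence drawn in advance. Put

$$Z=\sup_{t\ge1}\Big(\mu(s^\circ)-\frac{\Sigma(t)+b_{s^\circ}}t\Big)_+.$$

By (14), $\exp\big(a(t\mu(s^\circ)-\Sigma(t))-ta^2\nu(s^\circ)/2\big)$ is a supermartingale. Ville's inequality with $a=2x/\nu(s^\circ)$ gives

$$\mathbb P\{Z>x\}\le e^{-2b_{s^\circ}x/\nu(s^\circ)}=e^{-2\alpha_rx/\epsilon_r}\qquad(x>0).$$

Hence $\mathbb EZ\le\epsilon_r/2$. If $r=\ell$, then also $\mathbb E(Z-\epsilon_\ell)_+\le\delta_\ell$.

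At its last play, every played arm has index at least $\mu(s^\circ)-Z$, a number that is at most $\gamma$. Rewards are nonnegative. So an arm played $t_s$ times earns at least $t_s(\mu(s^\circ)-Z)-\gamma-b_s$. The sum of $\gamma+b_s$ over the pool is at most $T_\ell\epsilon_\ell$. Therefore

$$\tau_\ell\ge\mu(s^\circ)-Z-\epsilon_\ell.$$

Let $r\le\ell$ be the last phase so far with $p^*\in\mathcal A_r$, and take $s^\circ=s_r^*$. This choice is determined before the index rule starts. Put $\Omega_\ell=(\mu^*-\tau_\ell-10\epsilon_\ell)_+$ and apply (18).

- If $r=\ell$, then $\Omega_\ell\le4\Psi_\ell+(Z-\epsilon_\ell)_+$.
- If $r<\ell$, then $\epsilon_r<\Psi_r$. So $\Omega_\ell\le12\Psi_r+Z$, and the conditional mean of $Z$ is at most $\Psi_r$.

By (19), we conclude that

$$\mathbb E\Omega_\ell\le\delta_\ell+13\sum_{r\le\ell}y_r\le14\sum_{r\le\ell}y_r.\tag{20}$$

*Step 5: closing the recursion.* Let $s$ lead a retained cell $Q$. By (17),

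$$\tau_\ell-4\epsilon_\ell\le\hat\mu(s)\le\mu^*-\tfrac12\Delta(s)+2\epsilon_\ell+\Xi_Q.$$

Thus $\Delta(s)\le64\epsilon_{\ell+1}+2\Omega_\ell+2\Xi_Q$. From (19) and (20),

$$\mathbb EU_{\ell+1}\le30\sum_{r\le\ell}y_r.\tag{21}$$

We prove $y_\ell\le2C_0\delta_\ell$ by induction. Suppose that it holds for all earlier phases. Since $\sum_{r'<r}\delta_{r'}\le2.5\delta_r$, (21) gives $\mathbb EU_r\le150C_0\delta_r$ for $r\le\ell$. Hence

$$y_\ell\le C_0\delta_\ell+\tfrac{150}{200}\cdot\tfrac43\,C_0\delta_\ell=2C_0\delta_\ell.$$

As $\delta_\ell\le\epsilon_\ell$, it follows that $\mathbb EU_\ell\le C\epsilon_\ell$ and $\mathbb E(\mu^*-\tau_\ell)\le C\epsilon_\ell$.

*Step 6: total regret.* The probing in phase $\ell$ has expected regret at most

$$\sum_{r\le\ell}\Big(\frac{32\alpha_\ell W(64\epsilon_r+\mathbb EU_r)}{\epsilon_r^2}+32D\gamma\Big)\le C\Big(\frac{\alpha_\ell W}{\epsilon_\ell}+(\ell+1)D\gamma\Big).$$

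The index rule has expected regret $T_\ell\,\mathbb E(\mu^*-\tau_\ell)\le CT_\ell\epsilon_\ell$. This obeys the same bound, because $\alpha_r/\epsilon_r=2^{-(\ell_*-r)/4}/\epsilon_*$ is geometric in $r$. Summing over the phases gives

$$C\big(W/\epsilon_*+(\ell_*+1)^2D\gamma\big).$$

Finally, $W/\epsilon_*\le2\sqrt{nW}\le C\sqrt{nV}$. Also $\ell_*\le C\ln n$ by (12), and $D\gamma\le Cd\gamma\ln^2(16/\gamma)\le CM$. ∎

## Appendix C

**Proof of Theorem 2.** Let $\phi=\min\{1,L/M\}$ and $v=v(\phi)$, so that $V=Mv$. Choose $x\in[0,1]^k$ with

$$\sum_j\omega_j^2x_j=v,\qquad\sum_j\omega_jx_j=\phi.$$

Such an $x$ exists because increasing a coordinate never lowers the objective. Put $N=\max\{2,\lfloor M/320\rfloor\}$, so that $M/640\le N\le M\le m$. The powers are $p_i=e^{(i-1)/N}$ for $i=1,\dots,N$.

*Step 1: inverting the fading.* For $l=0,\dots,N-1$, let $\xi_l=2\pi l$ and $\chi_l=\mathbb EX^{1+\mathrm i\xi_l}$, where $\mathrm i$ is the imaginary unit. The product formula for the gamma function [18, Eq. 5.8.3] gives

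$$|\chi_l|^{-2}=\Big|\frac{\Gamma(L+1)}{\Gamma(L+1+\mathrm i\xi_l)}\Big|^2=\prod_{r\ge0}\Big(1+\frac{\xi_l^2}{(L+1+r)^2}\Big).$$

The logarithm of the product is at most $\int_L^\infty\ln(1+\xi_l^2/t^2)\,dt\le\min\{\pi\xi_l,\xi_l^2/L\}$.

Every $y\in\mathbb R^N$ has a discrete Fourier expansion $y_i=\sum_l\hat y_lp_i^{\mathrm i\xi_l}$ with $\sum_l|\hat y_l|\le\|y\|_1$. Define

$$f_y(u)=\operatorname{Re}\sum_l\hat y_l\,u^{1+\mathrm i\xi_l}/\chi_l,\qquad f_y(0)=0.$$

Then $\mathbb Ef_y(p_iX)=p_iy_i$. On $[0,\infty)$ the function $f_y$ has Lipschitz constant at most $K\|y\|_1$, where

$$K=2\pi N\exp\big(\min\{\pi^2N,\ 2\pi^2N^2/L\}\big)\le CNn^{1/16}.\tag{22}$$

The last inequality is clear for $N=2$. Otherwise $N\le\Lambda/320$. If $L\le\ln n$, use $\Lambda\le2\ln n$ in the first term of the minimum. If $L>\ln n$, use $\Lambda^2\le4L\ln n$ in the second.

*Step 2: adding a threshold and saturation.* Let $u_0=e^{-20N}$ and $u_1=120/\phi$, and write $\bar u=\min\{u_1,(u-u_0)_+\}$. Note that $Lu_1=120\max\{L,M\}$. Apply $t_+\le e^{at}/(ea)$ with $a=L/(2e)$, and use $\mathbb Ee^{LX/2}=2^L$. This gives

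$$\mathbb E(p_iX-u_1)_+\le\mathbb E(eX-u_1)_+\le2^{L+1}e^{-Lu_1/(2e)}\le e^{-20N}.$$

Thus $\mathbb E|p_iX-\overline{p_iX}|\le\varepsilon$, where $\varepsilon=2e^{-20N}$. Moreover,

$$N\varepsilon K\le4\pi N^2e^{-10N}\le1/8.$$

So the linear map $\mathsf A:y\mapsto\big(\mathbb Ef_y(\overline{p_iX})/p_i\big)_i$ is within $1/8$ of the identity in the $\ell_1$ operator norm. It is therefore invertible, and $\beta_y=f_{\mathsf A^{-1}y}$ satisfies

$$\mathbb E\beta_y(\overline{p_iX})=p_iy_i\ \text{ for all }i,\qquad\beta_y(0)=0,\qquad\operatorname{Lip}(\beta_y)\le2K\|y\|_1.\tag{23}$$

Take $y_i^0=1-\mathbb E[\overline{p_iX}]/p_i$, so that $\|y^0\|_1\le N\varepsilon$. Put $w(t)=t+\beta_{y^0}(t)$. Then $w(0)=0$, the slope of $w$ lies in $[3/4,5/4]$, and $\mathbb Ew(\overline{p_iX})=p_i$ for every $i$.

*Step 3: the networks.* Let $\psi(t)=\frac12\min\{t,1\}$, and let $\mathbf e_i$ be the $i$th unit vector. Set $\theta=c_0\sqrt{N/(nv)}$, with $c_0\le1/500$ chosen below. Define networks $0,1,\dots,N$ by

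$$h_j^0(u)=\frac{\phi\,w(\bar u)+(x_j-\phi)\psi(\bar u)}{400},\qquad h_j^i(u)=h_j^0(u)+\theta\,\omega_jx_j\,\beta_{\mathbf e_i}(\bar u).$$

We check that these are admissible. As a function of $\bar u$, $h_j^0$ has slope at least $\phi/1600$. The perturbation has Lipschitz constant at most $2\theta\omega_{\max}K$.

By (5), $v\ge\phi\,\omega_{\max}^2$. Also $N/\phi\le\max\{M,M^2/L\}\le4\sqrt L\ln^2n$. With (22) and $L\le\sqrt n$, we obtain

$$\frac{2\theta\omega_{\max}K}{\phi}\le Cc_0\Big(\frac N\phi\Big)^{3/2}n^{-7/16}\le Cc_0\,n^{-1/16}\ln^3n\le\frac1{1600}$$

for a sufficiently small absolute $c_0$. Hence every $h_j^i$ is continuous and nondecreasing, and vanishes on $[0,u_0]$. Its maximum is at most $150.5/400+120/1600<1/2$.

Take $\sigma_{G_j}=1$, and choose $\sigma_{H_j}$ so that $\vartheta_j=u_0\ln2$. In network $i$ let $\eta_j=\vartheta_j/\ln(1/h_j^i)$, with $\eta_j=0$ where $h_j^i=0$. This curve is continuous and nondecreasing. It vanishes on $[0,u_0]$ and never exceeds $u_0$, so $\eta_j(u)\le u$. By (3) it realizes $h_j^i$.

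*Step 4: gaps and information.* We have $\sum_j\omega_jh_j^0(u)=\phi\,w(\bar u)/400$. So in network $0$ every power has EE exactly $\phi/400$. By (23), network $i$ has the same success probabilities at every power other than $p_i$, while

$$q_j^i(p_i)=q_j^0(p_i)+\theta\omega_jx_jp_i.$$

In network $i$, every power other than $p_i$ therefore has gap $\theta v$.

Since $\min\{X,1\}\ge X-X^2/4$ and $\mathbb EX^2\le2$, we have $\mathbb E\psi(\overline{p_iX})\ge\frac12(\frac12-u_0)\ge\frac15$. As $w\ge\psi$, this gives

$$x_j/2000\le q_j^0(p_i)\le q_j^i(p_i)\le1/2.$$

The Kullback–Leibler divergence between Bernoulli laws satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. Nodes with $x_j=0$ contribute nothing. For one full feedback vector at $p_i$, the divergence from network $0$ to network $i$ is thus at most

$$4000e^2\theta^2\sum_j\omega_j^2x_j\le30000\,\theta^2v.$$

*Step 5: change of measure.* Let $n_i$ count the transmissions of $p_i$, and let $\mathbb E_i$ denote expectation in network $i$. The chain rule for divergence and Pinsker's inequality give

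$$\mathbb E_in_i\le\mathbb E_0n_i+n\sqrt{15000\,\theta^2v\,\mathbb E_0n_i}.$$

Average over $i$, using $\sum_i\mathbb E_0n_i=n$ and the concavity of the square root. Some $i$ satisfies

$$\mathbb E_in_i\le n/N+nc_0\sqrt{15000}\le3n/4.$$

In that network,

$$\mathcal R_n\ge\frac{n\theta v}4=\frac{c_0}4\sqrt{nNv}\ge c\sqrt{nV}.\qquad∎$$

**Proof of Corollary 1.** By (4) and (5), $V\ge\min\{M,L\}/k$. Using $M\le2\sqrt L\ln n$ and $k,L\le\sqrt n$, we get

$$\frac{M\ln^2n}{\sqrt{nV}}\le\sqrt{\frac kn}\,\max\Big\{\sqrt M,\frac M{\sqrt L}\Big\}\ln^2n\le2n^{-1/8}\ln^3n\le C.$$

So Theorems 1 and 2 match.

1. For equal priorities, $V=\min\{m,L,\Lambda\}/k$. If $L\le\ln n$, then both $\Lambda$ and $\sqrt{L\ln n}$ are at least $L$. Otherwise $\sqrt{L\ln n}\le\Lambda\le2\sqrt{L\ln n}$.
2. If $L/M\le\omega_{\max}$, then (5) gives $v(L/M)=\omega_{\max}L/M$. Hence $V=L\,\omega_{\max}$.
3. For $L=1$ we have $M=\Theta(\min\{m,\ln n\})$, and $V\le M\|\omega\|^2$ by (5). For the stated priorities, $\|\omega\|^2\le2/k$ and $V\ge\min\{M,\sqrt k\}/k$. Since $\sqrt k\ge c\ln n$, we obtain $V\ge cM\|\omega\|^2$. ∎
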